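\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\sN}{\mathsf N}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator{\Tr}{Tr}

\title{Generalization Error Curves for Conjugate Gradients and\\
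Optimal Gradient Methods under Power-law Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact generalization error curves in kernel regression are known for spectral
algorithms, whose filter is chosen before the data are seen. We determine such
curves for gradient methods that adapt to the data. Under power-law assumptions
and random design, we find, up to a factor $1+\oP(1)$, the error of kernel
conjugate gradients (kernel partial least squares) after $m$ steps. Up to the
time scale on which the optimal rate is reached, we also find the least error
that any method moving in the span of its gradients can have after $m$ steps,
even if it is tuned with knowledge of the regression function. A penalized
variant of conjugate gradients attains this bound without that knowledge.
Conjugate gradients itself loses a constant factor even at its best stopping
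time; the factor is $\ln(2+\sqrt3)$ in a model case. The proof shows that the
filters reachable in $m$ steps are asymptotically the entire functions of an
explicit exponential type.
\end{abstract}

\section{Introduction}

In the neural tangent kernel (NTK) regime, the training of a wide network on the
square loss is modelled by a kernel regression problem \cite{JGH}. Which
optimizer should be used on this problem, and for how long? Convergence rates
give only part of the answer, because many methods share the minimax rate. To
compare them one needs the error itself, with its constant.

Li, Gan, Shi and Lin \cite{LGSL} found this error for analytic spectral
algorithms. Let $\lambda_j$ be the eigenvalues of the kernel, $f_j$ the
coefficients of the regression function $f^*$, and $\sigma^2$ the noise variance.
If an algorithm leaves unfitted a fraction $\psi(z)$ of the component with
eigenvalue $z$, then its mean error given $n$ inputs is
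\begin{equation}\label{eq:fixed}
(1+\oP(1))\Big(\sum_j\psi(\lambda_j)^2f_j^2
+\frac{\sigma^2}{n}\sum_j(1-\psi(\lambda_j))^2\Big).
\end{equation}
Here $\psi$ must be fixed in advance and controlled in a complex sector. This
covers gradient descent with a constant step size. It leaves out line searches,
conjugate gradients (CG) and quasi-Newton methods, for which $\psi$ is a
polynomial that depends on the noise. Nor does it tell how small the error can be
made in a given number of steps.

This paper answers both questions. We identify a number of steps $m_*$ and an
error level $\cE_n$, both explicit, such that if $m/m_*\to t\in(0,\infty)$, then
\begin{align*}
\|\hat f^{\CG}_m-f^*\|_{L^2}^2&=(1+\oP(1))\,\Phi^{\CG}(2t^{1+\beta/2})\,\cE_n,\\
\inf_{f\in\cK_m}\|f-f^*\|_{L^2}^2&=(1+\oP(1))\,\Phi^{\opt}(2t^{1+\beta/2})\,\cE_n.
\end{align*}
Here $\beta$ is the decay exponent of the eigenvalues, and the Krylov space
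$\cK_m$ contains the $m$-th iterate of every gradient method. The curves
$\Phi^{\CG}$ and $\Phi^{\opt}$ depend only on $\beta$ and on the smoothness $s$ of
$f^*$. Before and after this time scale, the error of CG is a power law whose
constant is given by Gamma functions. For general kernels we require
$m\le n^{1/3-\varepsilon}$, a range that contains $m_*$ for every $\beta$ as soon
as $s>2-\sqrt3\approx0.27$.

The second formula is a lower bound for all step size and momentum rules at once,
for each individual $f^*$ satisfying the assumptions. We attain it with an
estimator that uses as many kernel matrix products as CG and does not know $s$. We
also show that $\Phi^{\CG}>\Phi^{\opt}$ everywhere, and that early stopping does
not repair the loss.

\subsection{Related works}

\paragraph{Error curves for fixed filters}
Minimax rates under eigenvalue decay go back to \cite{CD}. Early stopped gradient
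descent and its accelerations are analyzed in \cite{YRC,PR}. Formula
\eqref{eq:fixed}, the regularity condition on the kernel and the operator
concentration that we use come from \cite{LGSL}. Velikanov, Panov and Yarotsky
\cite{VPY} express the error as a quadratic functional of a fixed filter in two
solvable models, and optimize over the filter.

\paragraph{Conjugate gradients in statistics}
Kernel partial least squares was introduced in \cite{RT}. Optimal rates for kernel
CG methods are proved in \cite{BK,LC}. Hucker and Rei\ss{} \cite{HR} obtain oracle
inequalities in statistical inverse problems, and Hucker, Rei\ss{} and Stark
\cite{HRS} bound the risk of CG by a multiple of that of gradient flow, after a
random change of time. These are upper bounds with a loss of constants. To our
knowledge, neither the exact error of kernel CG under power-law decay nor the exact
optimum over $\cK_m$ was known. Lu, Goodhill and Hu \cite{LGH} choose an element
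of the Krylov space by a risk criterion in high-dimensional linear regression. Our
penalized estimator follows the same principle, with a penalty modelled on
Mallows' $C_p$ \cite{Mal}.

\paragraph{Polynomial iterations}
Without noise or sampling, the worst-case loss of CG under power laws has order
$m^{-(2+\beta)s}$; see Hanke \cite{Han} and Velikanov and Yarotsky \cite{VY}. This
already suggests the exponent of $m_*$. The distribution of zeros that we use is
the constrained equilibrium measure of Rakhmanov \cite{Rak}, written as a mixture
of arcsine laws as in \cite{KR}. Beckermann and Kuijlaars \cite{BeK} used such
measures to describe CG on the exponential scale. Passing from polynomials to
entire functions of exponential type by normal families is an idea of Lubinsky
\cite{Lub}. Here these tools must be made accurate to a factor $1+o(1)$ on a random
spectrum.

\section{Preliminaries}

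\subsection{Reproducing kernel Hilbert space}

We observe i.i.d.\ pairs $(x_i,y_i)$, $1\le i\le n$, with
$y_i=f^*(x_i)+\epsilon_i$ and $\E(\epsilon_i\mid x_i)=0$. The law $\mu$ of the
inputs has full support in a compact metric space $\mathcal X$. Let $k$ be a
continuous real positive definite kernel, $\cH$ its reproducing kernel Hilbert
space (RKHS), and $k_x=k(x,\cdot)$. The operator $Tg=\int g(x)k_x\,d\mu(x)$ has
positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with continuous
eigenfunctions $e_j$ that are orthonormal in $L^2=L^2(\mu)$. Put
$N(z)=\#\{j:\lambda_j>z\}$.

\begin{assumption}[Eigenvalue decay]\label{a:eig}
There are $a,\delta>0$ and $\beta>1$ such that
$N(z)=az^{-1/\beta}(1+O(z^\delta))$ as $z\to0$.
\end{assumption}

\begin{assumption}[Regular RKHS \cite{LGSL}]\label{a:reg}
There is $M$ such that $\sum_{\lambda_j>z}e_j(x)^2\le MN(z)$ for all $x$ and $z>0$.
\end{assumption}

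\begin{example}\label{ex:kernels}
Both assumptions hold for periodic Mat\'ern kernels on a torus and for
$k(x,x')=\min(x,x')$ on $[0,1]$, with uniform $\mu$, where the eigenfunctions are
uniformly bounded. They hold, with $M=1$, for a dot-product kernel on the sphere
$\mathbb S^d$ with uniform $\mu$ whose eigenvalue in degree $l$ is
$Cl^{-d\beta}(1+O(1/l))$. Here $C$ may depend on the parity of $l$ and vanish for
one parity. The two-layer ReLU NTK is of this kind, with $\beta=1+1/d$, by the
explicit formulas in \cite{Bach,BM}.
\end{example}

\subsection{Gradient methods}

Equip $\R^n$ with $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$. Let
$Sg=(g(x_i))_i$ and $S^*u=\frac1n\sum_iu_ik_{x_i}$. Put $T_X=S^*S$ and
$K=SS^*=\frac1n(k(x_i,x_j))_{ij}$. The loss $\frac12\|Sf-y\|_n^2$ has gradient
$T_Xf-S^*y$ in $\cH$.

A \emph{gradient method} starts at $0$ and takes each iterate in the span of the
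gradients at the earlier iterates. The coefficients are arbitrary, and may depend
on the data and even on $f^*$. The $m$-th iterate then lies in
\[
\cK_m=\{\varphi(T_X)S^*y:\ \varphi\text{ a real polynomial of degree}<m\}.
\]
Examples are gradient descent with any schedule or line search, heavy ball and
Nesterov momentum, and BFGS with a scalar initial Hessian. We assume exact
arithmetic.

\begin{example}[Conjugate gradients]
The CG iterate $\hat f_m^{\CG}$ for the equation $T_Xf=S^*y$ minimizes
$\|Sf-y\|_n$ over $\cK_m$. It is the kernel partial least squares estimator with
$m$ components.
\end{example}

The regularization level that corresponds to $m$ steps will turn out to be
\begin{equation}\label{eq:clock}
\Lambda_m=\frac{(\beta+2)^2}{4}\Big(\frac a{c_\beta}\Big)^{\beta}m^{-\beta-2},
\qquad
c_\beta=\frac2\pi\int_0^{\pi/2}(\cos\vartheta)^{2/\beta}d\vartheta
=\frac{\Gamma(\frac12+\frac1\beta)}{\sqrt\pi\,\Gamma(1+\frac1\beta)}.
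\end{equation}

\begin{example}[Penalized conjugate gradients]
Let $\hat f_m^{\pen}=\varphi(T_X)S^*y$, where $\varphi$ minimizes
\begin{equation}\label{eq:pen}
\|y-K\varphi(K)y\|_n^2+\frac{2\sigma^2a}{\beta n}
\int_0^{\Lambda_m\ln n}\varphi(z)z^{-1/\beta}dz
\end{equation}
over polynomials of degree less than $m$. The proof shows that the minimizer exists
and is unique with probability tending to one. Like CG, this estimator needs $m$
multiplications by $K$. It uses $\sigma^2$, $a$ and $\beta$, but no information on
$f^*$.
\end{example}

\subsection{Notations}

We write $\|g\|$ for the $L^2$ norm of a function, $\|g\|_n=\|Sg\|_n$, and
$\gamma=2/\beta\in(0,2)$. The letters $c,C$ denote positive constants, independent
of $n$, whose values may change. ``W.h.p.'' means with probability tending to one.
An entire function has \emph{type at most $\tau$} if it is $O(e^{\tau'|\zeta|})$ for
every $\tau'>\tau$. All entire functions below are real on $\R$.

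\section{Main results}

\subsection{More assumptions}

\begin{assumption}[Noise]\label{a:noise}
Almost surely, $\E(\epsilon_i^2\mid x_i)=\sigma^2>0$ and
$\E(\epsilon_i^4\mid x_i)\le C$.
\end{assumption}

\begin{assumption}[Source]\label{a:src}
We have $f^*=\sum_jf_je_j$ in $L^2$, and for some $A,s,\delta>0$,
\[
\sum_{\lambda_j\le z}f_j^2=Az^s(1+O(z^\delta))\qquad\text{as }z\to0.
\]
\end{assumption}

The function $f^*$ need not be bounded or belong to $\cH$. Assumptions \ref{a:eig}
and \ref{a:src} fix the leading constants, and so are stronger than their
counterparts in \cite{LGSL}.

\begin{definition}
Call the design \emph{radial} if $\mathcal X\subset\R^{d+1}\setminus\{0\}$, the
kernel has the form $|x||x'|k_0(x/|x|,x'/|x'|)$, and $|x|$ has a bounded density
and is independent of $x/|x|$. Put $\kappa=\beta/(\beta+2)$ for a radial design and
$\kappa=1/3$ otherwise. A sequence $m=m(n)$ is \emph{admissible} if
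$n^{\varepsilon_0}\le m\le n^{\kappa-\varepsilon_0}$ for some $\varepsilon_0>0$ and
all large $n$.
\end{definition}

NTKs of ReLU networks without biases have this homogeneous form.

\subsection{Main theorem}

Define $\Lambda_*$, $\cE_n$ and the real number $m_*$ by
\[
\cE_n=A\Lambda_*^s=\frac{\sigma^2a}{n}\Lambda_*^{-1/\beta},\qquad
\Lambda_{m_*}=\Lambda_*.
\]
Thus $\cE_n\asymp n^{-s\beta/(s\beta+1)}$ and
$m_*\asymp n^{\beta/((\beta+2)(s\beta+1))}$. In the variable
$w=\sqrt{z/\Lambda_*}$, signal and noise are distributed over the spectrum
according to the measures
\[
d\nu_1=2s\,w^{2s-1}dw,\qquad d\nu_2=\gamma\,w^{-\gamma-1}dw\qquad\text{on }(0,\infty).
\]
Let $\Psi_\tau$ be the set of even entire functions $\psi$ of type at most $\tau$
with $\psi(0)=1$ and $\int\psi^2d\nu_1<\infty$. On this set consider
\begin{equation}\label{eq:RL}
\cR(\psi)=\int\psi^2d\nu_1+\int(1-\psi)^2d\nu_2,\qquad
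\cL(\psi)=\int\psi^2d\nu_1+\int(\psi^2-1)\,d\nu_2.
\end{equation}
The first is the continuum form of \eqref{eq:fixed}. The second is the continuum
form of the training loss, with the total noise energy subtracted. Both are
strictly convex, and the proof of the theorem shows that their minima are attained.
Let $\psi_\tau$ minimize $\cL$ on $\Psi_\tau$, and put
\[
\Phi^{\CG}(\tau)=\cR(\psi_\tau),\qquad
\Phi^{\opt}(\tau)=\min_{\psi\in\Psi_\tau}\cR(\psi).
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:eig}--\ref{a:src} hold. Let $m$ be admissible, with
$m/m_*\to t\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $0<t<\infty$ and $\tau=2t^{1+\beta/2}$, then
\begin{align*}
\|\hat f^{\CG}_m-f^*\|^2&=(1+\oP(1))\,\Phi^{\CG}(\tau)\,\cE_n,\\
\inf_{f\in\cK_m}\|f-f^*\|^2&=(1+\oP(1))\,\Phi^{\opt}(\tau)\,\cE_n,\\
\|\hat f^{\pen}_m-f^*\|^2&=(1+\oP(1))\,\Phi^{\opt}(\tau)\,\cE_n.
\end{align*}
\item[(ii)] If $t=0$, all three quantities equal
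$(1+\oP(1))\,\Gamma(1+s)^2A\Lambda_m^s$.
\item[(iii)] If $t=\infty$, then
\[
\|\hat f^{\CG}_m-f^*\|^2=(1+\oP(1))\,\Gamma(1-1/\beta)^2\,
\frac{\sigma^2a}{n}\Lambda_m^{-1/\beta}.
\]
\end{enumerate}
\end{theorem}

These are statements about the realized errors; no average over the noise is taken.

\subsection{Discussion}

\paragraph{Inefficiency of early stopped conjugate gradients}
The minimum of $\cR$ over all measurable functions is
\[
\Phi^\infty=(s\beta)^{1/q}\frac{\pi/q}{\sin(\pi/q)},\qquad q=1+s\beta.
\]
Gradient methods come arbitrarily close to this value within $O(m_*)$ steps. CG
does not, however it is stopped within the admissible range.

\begin{corollary}\label{cor:stop}
Let Assumptions \ref{a:eig}--\ref{a:src} hold, and let $\bar m$ be admissible with
$\bar m/m_*\to\infty$. Then
\[
\min_{m\le\bar m}\|\hat f_m^{\CG}-f^*\|^2
=(1+\oP(1))\,\cE_n\min_{\tau>0}\Phi^{\CG}(\tau).
\]
Moreover, $\Phi^{\CG}(\tau)>\Phi^{\opt}(\tau)$ for every $\tau$, and
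$\min_\tau\Phi^{\CG}(\tau)>\Phi^\infty=\lim_{\tau\to\infty}\Phi^{\opt}(\tau)$.
\end{corollary}

\begin{example}\label{ex:bm}
Let $\beta=2$ and $s=1/2$, as for $k=\min(x,x')$ and $f_j^2=\lambda_j$. Then
$m_*\asymp n^{1/4}$, and
\[
\Phi^{\opt}(\tau)=\frac\pi2\coth\tau,\qquad
\Phi^{\CG}(\tau)=\frac\pi2\Big(\coth\tau+\tau-2\tanh\frac\tau2\Big).
\]
The best CG iterate has $\cosh\tau=2$, and its error is $\ln(2+\sqrt3)\approx1.317$
times $\Phi^\infty\cE_n$. By \eqref{eq:fixed}, the corresponding factor is $1$ for
optimally tuned ridge regression and about $1.027$ for gradient flow. So a constant
factor in comparisons between CG and gradient flow, such as those of
\cite{HR,HRS}, is unavoidable.
\end{example}

\paragraph{The number of steps}
Suppose that $m_*$ is admissible. Since the spaces $\cK_m$ increase, part (ii) shows
that no gradient method has error $\OP(\cE_n)$ after $o(m_*)$ steps. Gradient
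descent uses order $\Lambda_*^{-1}$ steps and accelerated schemes order
$\Lambda_*^{-1/2}$, whereas $m_*\asymp\Lambda_*^{-1/(\beta+2)}$. Equivalently,
partial least squares needs only about $N(\Lambda_*)^{\beta/(\beta+2)}$ components
to fit $N(\Lambda_*)$ eigendirections.

\paragraph{Multiple eigenvalues}
On the sphere the eigenvalues of $T$ have large multiplicities, and one zero of a
polynomial removes a whole eigenspace. Yet $\Lambda_m$ counts eigenvalues with
multiplicity. The reason is that sampling splits them, so even part (ii) is not a
statement about the population iteration. Gap estimates such as \cite{NTV,CLOS} rely
on independent matrix entries, which we do not have. Lemma \ref{lem:ties} gives a
short argument for every regular kernel.

\paragraph{The admissible range}
The bound $n^{1/3}$ enters only through this splitting. It exceeds $m_*$ by a power
of $n$ when $s>2(\beta-1)/(\beta(\beta+2))$, and this threshold is at most
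$2-\sqrt3$. For radial designs all $s>0$ are covered. There the upper bound on $m$
says that $\Lambda_m\ge n^{-\beta'}$ for some $\beta'<\beta$, which is the range of
\eqref{eq:fixed} in \cite{LGSL}.

\section{Proof}

\subsection{Proof sketch}

Fix an admissible $m$ and write
\[
\Lambda=\Lambda_m,\quad B=A\Lambda^s,\quad V=\frac{\sigma^2a}n\Lambda^{-1/\beta},
\quad Z=B+V,\quad b_n=\frac BZ,\quad v_n=\frac VZ.
\]
If $m/m_*\to t$, then $(b_n,v_n)$ has a limit $(b,v)$. The three cases of the
theorem are $0<b<1$, $b=1$ and $b=0$. Put $\nu=b\nu_1+v\nu_2$. Let $\cR_b,\cL_b$ be
given by \eqref{eq:RL} with $b\nu_1,v\nu_2$ in place of $\nu_1,\nu_2$. Let $\Psi$
consist of the even entire $\psi$ of type at most $2$ with $\psi(0)=1$ and
$\|\psi\|_\nu^2:=\int_1^\infty\psi^2d\nu<\infty$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $K$, with
orthonormal eigenvectors $u_j$, and put $w_j=(\hat\lambda_j/\Lambda)^{1/2}$. Let
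$\tilde f_j,\tilde\epsilon_j,\tilde y_j$ be the coordinates of $Sf^*,\epsilon,y$ in
this basis. Define
\[
\hat\nu_1=\frac1Z\sum_j\tilde f_j^2\delta_{w_j},\quad
\hat\nu_2=\frac1Z\sum_j\tilde\epsilon_j^2\delta_{w_j},\quad
\hat\nu=\frac1Z\sum_j\tilde y_j^2\delta_{w_j},\quad
\|p\|_*^2=\int_{[1,\infty)}p^2d\hat\nu.
\]
Let $\cP$ be the space of even real polynomials of degree at most $2m$. Each
$r\in\cP$ with $r(0)=1$ has the form $r(w)=1-\Lambda w^2\varphi(\Lambda w^2)$. We
write $\hat f_r=\varphi(T_X)S^*y$; these functions make up $\cK_m$. We have
\begin{equation}\label{eq:insample}
\|S\hat f_r-y\|_n^2=Z\int r^2d\hat\nu,\qquad
\|\hat f_r-f^*\|_n^2=\sum_j\big(r(w_j)\tilde y_j-\tilde\epsilon_j\big)^2
=:Z\hat\cR(r).
\end{equation}

\paragraph{Organization}
Section \ref{s:conc} shows that the three measures converge, and Section
\ref{s:sep} that $\hat\nu$ has enough separated atoms. Section \ref{s:poly} is the
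main step: the limits of the polynomials $r$ with bounded $\|r\|_*$ are exactly the
elements of $\Psi$. Section \ref{s:transfer} replaces $\|\cdot\|_n$ by the $L^2$
norm, and Section \ref{s:end} passes to the limit in the minimization problems.

\subsection{Fundamental controls}

Put $T_z=T+z$ and $z_n=n^{-\beta(1-\varepsilon_0/2)}$. Admissibility gives
$n^cz_n\le\Lambda\le n^{-c}$. We use two facts from
\cite[Lemmas 4.2 and 4.3, Proposition 4.6]{LGSL}. First,
$\sup_x\|T_z^{-1/2}k_x\|_\cH^2\le Cz^{-1/\beta}$. By independence, it follows that
for each fixed $g\in L^2$,
\begin{equation}\label{eq:vector}
\E\|T_z^{-1/2}(T_X-T)g\|_\cH^2\le Cz^{-1/\beta}\|g\|^2/n.
\end{equation}
Second, after a union bound over dyadic $z$, there is an event $\cG$ of probability
at least $1-n^{-\beta-2}$, depending only on the inputs, on which the operator norm
in $\cH$ satisfies
\begin{equation}\label{eq:operator}
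\|T_z^{-1/2}(T_X-T)T_z^{-1/2}\|\le C\sqrt{z^{-1/\beta}\ln n/n}\le n^{-c},
\qquad z_n\le z\le\lambda_1.
\end{equation}
On $\cG$ we therefore have $T_z\preceq2(T_X+z)$ for these $z$. The min-max principle
and Assumption \ref{a:eig} also give
\begin{equation}\label{eq:eigen}
\hat\lambda_j=\lambda_j(1+O(n^{-c})),\qquad
\#\{j:\hat\lambda_j>z\}=az^{-1/\beta}(1+O(n^{-c}+z^\delta)),
\end{equation}
for $\lambda_j\ge z_n$ and $z\ge2z_n$, respectively.

Write $f^*_{\le z}=\sum_{\lambda_j\le z}f_je_j$ and $f^*_{>z}=f^*-f^*_{\le z}$.

\begin{lemma}\label{lem:leak}
For $z_n\le z\le\min(1,\lambda_1)$, let $P=\mathbf 1_{[0,z]}(K)$ and
$Q=\mathbf 1_{[0,z]}(T_X)$. Then
\begin{align*}
\E\,\mathbf 1_\cG\|PSf^*-Sf^*_{\le z}\|_n&\le Cz^c\,(z^s+z^{-1/\beta}/n)^{1/2},\\
\E\,\mathbf 1_\cG\sqrt z\,\|Qf^*_{>2z}\|_\cH&\le C\,(z^{-1/\beta}/n)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
For $0<\eta\le1$ put $g_+=f^*_{>(1+\eta)z}$ and $g_-=f^*_{\le(1-\eta)z}$.
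Telescoping gives
\[
Qg_+=\sum_{l\ge0}T_X^lQ(T-T_X)T^{-l-1}g_+,\qquad
(I-P)Sg_-=\sum_{l\ge0}K^{-l-1}(I-P)S(T_X-T)T^lg_-,
\]
since the remainders $T_X^lQT^{-l}g_+$ and $K^{-l}(I-P)ST^lg_-$ decay geometrically.
On $\cG$,
\[
\|T_X^lQT_z^{1/2}\|\le2z^{l+1/2},\qquad\|K^{-l-1}(I-P)ST_z^{1/2}\|\le2z^{-l}.
\]
Let $s_1=\min(s,1)$. Assumption \ref{a:src} and a dyadic summation give
$z\|T^{-1}g_+\|+\|g_-\|\le Cz^{s_1/2}$. Applying \eqref{eq:vector} to each term, we
get
\[
\E\,\mathbf 1_\cG\big(\sqrt z\|Qg_+\|_\cH+\|(I-P)Sg_-\|_n\big)
\le C\eta^{-1}z^{s_1/2}(z^{-1/\beta}/n)^{1/2}.
\]
The choice $\eta=1$ proves the second claim. For the first, write
$PSf^*-Sf^*_{\le z}=PSf^*_{>z}-(I-P)Sf^*_{\le z}$, and note that
$\|PSg_+\|_n\le\sqrt z\|Qg_+\|_\cH$. The functions $f^*_{>z}-g_+$ and
$f^*_{\le z}-g_-$ have expected squared empirical norm at most
$C(\eta+z^\delta)z^s$. Take $\eta=z^{s_1/4}$.
\end{proof}

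\subsection{Concentration of the spectral measures}\label{s:conc}

\begin{lemma}\label{lem:local}
There is $c_1>0$ such that, with $L=n^{c_1}$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] On every interval contained in $(1/L,L]$, the masses of $\hat\nu_1$,
$\hat\nu_2$ and $\hat\nu$ are within $L^{-4}$ of those of $b_n\nu_1$, $v_n\nu_2$ and
$b_n\nu_1+v_n\nu_2$.
\item[(b)] $\hat\nu_1([0,1/L])+\hat\nu_2((L,\infty))
+\int_{[0,1/L]}w^2d(\hat\nu_2+\hat\nu)\le n^{-c}$.
\item[(c)] $\int_{[0,1]}w^2d\hat\nu\le C$, and $\hat\nu([1,w])\le Cw^C$ for all
$w\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $w\in[1/L,L]$, and let $z=\Lambda w^2$ and $P=\mathbf 1_{[0,z]}(K)$. For small
$c_1$ we have $n^cz_n\le z\le n^{-c}$. Call $Y$ \emph{negligible} if
$\E\mathbf 1_\cG|Y|\le CL^Cn^{-c}$, with constants independent of $c_1$ and $w$.

Write $f^*_{\le z}=f^*_{\le z_n}+g$. Then $\E\|f^*_{\le z_n}\|_n\le Cz_n^{s/2}$.
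Assumption \ref{a:reg} gives $\|g\|_\infty^2\le MN(z_n)\|g\|^2$, so $\|g\|_n^2$ has
variance at most $Cn^{-\varepsilon_0/2}\|g\|^4$. By Lemma \ref{lem:leak},
$\hat\nu_1([0,w])^{1/2}-(b_nw^{2s})^{1/2}$ is negligible.

Given the inputs, $\|(I-P)\epsilon\|_n^2$ has mean
$\sigma^2\operatorname{rank}(I-P)/n$ and variance at most
$C\operatorname{rank}(I-P)/n^2$. The variable $\langle PSf^*,\epsilon\rangle_n$ has
mean zero and variance $\sigma^2Z\hat\nu_1([0,w])/n$. Since $nZ\ge nV\ge n^c$,
\eqref{eq:eigen} shows that
\[
\hat\nu_2((w,\infty))-v_nw^{-\gamma}\qquad\text{and}\qquad
Z^{-1}\sum_{w_j\le w}\tilde f_j\tilde\epsilon_j
\]
are negligible.

Partition $(1/L,L]$ into at most $L^C$ cells of $(\nu_1+\nu_2)$-mass at most
$L^{-5}$. For small $c_1$, Markov's inequality at the endpoints of the cells and a
union bound give (a), with error $O(L^{-5})$, for intervals that are unions of
cells. Positivity of the measures extends this to all intervals. The same estimates
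bound the first two terms in (b).

For the last term, let $z=\Lambda/L^2$, and let $\Pi_0$ project $\cH$ onto the span
of the $e_j$ with $\lambda_j>z$. By Ky Fan's principle,
$\sum_j\min(\hat\lambda_j,z)\le zN(z)+\Tr((I-\Pi_0)T_X)$. The right side has mean
$\sum_j\min(\lambda_j,z)\le Cz^{1-1/\beta}$. Hence
$\E\int_{[0,1/L]}w^2d\hat\nu_2\le CL^{\gamma-2}$. Together with
$\hat\nu\le2\hat\nu_1+2\hat\nu_2$, this proves (b). Part (c) follows from (a), (b)
and the fact that the total mass $\|y\|_n^2/Z$ is w.h.p.\ at most $n^2=L^{2/c_1}$.
\end{proof}

\subsection{Separation of the sample eigenvalues}\label{s:sep}

Put $h=n^{-2\beta-3}$ and $D_j=\#\{i>j:\hat\lambda_j-\hat\lambda_i\le h\}$. Let
$g_1,\dots,g_n$ be orthonormal eigenvectors of $T_X$ in $\cH$ for the eigenvalues
$\hat\lambda_i$.

\begin{lemma}\label{lem:ties}
If $\lambda_j\ge z_n$, then $\E\,\mathbf 1_\cG D_j\le Cj^{3/2}\sqrt{\ln n/n}$. For a
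radial design, w.h.p.\ $D_j=0$ for all such $j$.
\end{lemma}

\begin{proof}
Let $\Sigma(H)$ be the sum of the $j$ largest eigenvalues of $H$. It is the maximum
of $\Tr(\Pi H)$ over projections $\Pi$ of rank $j$, and so is subadditive. Let
$H=nT_X$ and $H^+=H+k_x\otimes k_x$, where $x$ is an additional independent input.
The operator $nH^+$ is the sum of $n+1$ leave-one-out operators, each distributed as
$H$. If $\Pi$ projects onto $g_1,\dots,g_j$, it follows that
\[
\E\Sigma(H^+)-\E\Sigma(H)\le\tfrac1n\E\Sigma(H)=\E\Tr(\Pi T_X).
\]
For a lower bound, replace $g_j$ by the unit vector in the span of
$g_j,\dots,g_{j+D_j}$ whose value at $x$ is largest. This gives
\[
\Sigma(H^+)\ge\Sigma(H)-nh+\sum_{i\le j+D_j}g_i(x)^2.
\]
Integrate over $x$, and use $\sum_{i\le j}\|g_i\|^2=\Tr(\Pi T)$ and $\E T_X=T$. With
$\Pi_0$ the projection onto $e_1,\dots,e_j$, we obtain
\begin{equation}\label{eq:ties}
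\E\sum_{j<i\le j+D_j}\|g_i\|^2\le nh+\E\Tr\big((\Pi-\Pi_0)(T_X-T)\big).
\end{equation}
Let $z=\lambda_j$. On $\cG$, each term on the left is at least $cz$. The operator
\[
T_z^{1/2}(\Pi-\Pi_0)T_z^{1/2}
=T_z^{1/2}(I-\Pi_0)T_z^{1/2}-T_z^{1/2}(I-\Pi)T_z^{1/2}
\]
has rank at most $2j$, and on $\cG$ its norm is at most $Cz$. By
\eqref{eq:operator}, the trace in \eqref{eq:ties} is then at most
$Cjz\sqrt{j\ln n/n}$. Off $\cG$ it is bounded by a constant. This proves the first
claim.

For a radial design, $K=RK_0R$ with $R=\operatorname{diag}(|x_i|)$ independent of
$K_0$. We use Minami's estimate in the following form \cite{Min,CGK}. A fixed
symmetric $n\times n$ matrix plus a diagonal of independent bounded entries, with
densities at most $\rho$, has two eigenvalues in a given interval $I$ with
probability at most $C(\rho n|I|)^2$. If $K$ has two eigenvalues within $2h$ of
$z\ge n^{-\beta}$, then $K_0-zR^{-2}=R^{-1}(K-z)R^{-1}$ has two eigenvalues in
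$[-Ch,Ch]$. This has probability at most $C(n^{1+\beta}h)^2$. Summing over a grid of
$O(1/h)$ values of $z$ gives $O(1/n)$.
\end{proof}

Let $\sN=a\Lambda^{-1/\beta}\nu_2$. This measure approximates the counting measure
of the $w_j$.

\begin{lemma}\label{lem:blocks}
Let $c_2>0$ be small enough, put $\eta=1/\lceil n^{c_2}\rceil$, and fix $C_0$.
Consider the blocks $I=(w,(1+\eta)w]$ with $w=\eta^{-1}(1+\eta)^l\le C_0m$,
$l=0,1,\dots$. W.h.p., every block contains at least
\[
\min\{(1-C\eta)\sN(I),\,w\}
\]
atoms of $\hat\nu$ of mass at least $n^{-2}$, at distance at least $h$ from each
other and from the endpoints of $I$. Also, $\sN(I)\ge c\eta m\to\infty$.
\end{lemma}

\begin{proof}
Put $J=\sN((w,\infty))\asymp m(m/w)^\gamma$. Then $cm\le J\le Cn^{1-\varepsilon_0}$
and $\sN(I)\asymp\eta J$. Let $\mathcal J$ be the set of $j$ for which
$(\lambda_j/\Lambda)^{1/2}$ lies in $((1+\eta^2)w,(1+\eta-\eta^2)w]$. These
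eigenvalues are $O(m^{-\beta})$. For small $c_2$, Assumption \ref{a:eig} thus gives
$\#\mathcal J=(1+O(\eta))\sN(I)$, and $j\asymp J$ on $\mathcal J$. On $\cG$,
\eqref{eq:eigen} places each $w_j$, $j\in\mathcal J$, in $I$, at distance at least
$\eta/2$ from the endpoints.

On $\cG$, with $z=\lambda_j$, we have
$g_j(x)^2\le\|T_z^{-1/2}k_x\|_\cH^2\|T_z^{1/2}g_j\|_\cH^2\le Cjz$. So the entries of
$u_j=\hat\lambda_j^{-1/2}Sg_j$ are $O(\sqrt J)$. Given the inputs, the Berry--Esseen
theorem for $\sqrt n\,\tilde\epsilon_j$ shows that $|\tilde y_j|\le1/n$ has
probability at most $C\sqrt{J/n}$.

There are $O(\eta^{-1}\ln n)$ blocks. By Markov's inequality and Lemma
\ref{lem:ties}, w.h.p.\ every block has the following two properties. At most
$\eta\,\#\mathcal J$ of its indices have $|\tilde y_j|\le1/n$, and
\[
\sum_{j\in\mathcal J}D_j\le\bar D\,\#\mathcal J,\qquad
\bar D=\eta^{-2}J^{3/2}n^{-1/2}.
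\]
For a radial design we may take $\bar D=0$. Discard the indices with
$|\tilde y_j|\le1/n$, and join two of the remaining ones if their sample eigenvalues
differ by at most $h$. By Tur\'an's theorem, this graph has an independent set of
size at least $(1-C\eta)\sN(I)/(1+3\bar D)$. The corresponding $w_j$ are
$h$-separated, because $\Lambda m\to0$.

If $\bar D\le\eta$, we are done. Otherwise the design is not radial, and the size is
at least $c\eta^4\sqrt{n/J}$. Since $\gamma<2$,
\[
w\sqrt J\le Cm^{3/2}(w/m)^{1-\gamma/2}\le Cn^{1/2-3\varepsilon_0/2}.
\]
So the size exceeds $w$ when $c_2$ is small.
\end{proof}

\subsection{Polynomials and entire functions}\label{s:poly}

Put $W=2m/(\beta+2)$. For a density $\theta\ge0$ on $(0,\infty)$, let $\sN_\theta$ be
the image of $m\,\theta(\rho)d\rho\cdot\frac2\pi d\vartheta$, $0<\vartheta<\pi/2$,
under $(\rho,\vartheta)\mapsto W\rho\cos\vartheta$. Its density at $w$ is
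\begin{equation}\label{eq:density}
\frac{\beta+2}{\pi}\int_{w/W}^\infty\frac{\theta(\rho)\,d\rho}{\sqrt{\rho^2-(w/W)^2}}.
\end{equation}
Put $\tau_\theta=(\beta+2)\int\theta(\rho)\rho^{-1}d\rho$ and
$U_\theta(\zeta)=\int\ln|1-\zeta^2/t^2|\,d\sN_\theta(t)$. The formula for the
logarithmic potential of the arcsine law gives, for $w\ge0$,
\begin{equation}\label{eq:potential}
\begin{aligned}
U_\theta(w)&=2m\int_0^{w/W}\operatorname{arcosh}\Big(\frac w{W\rho}\Big)\theta(\rho)\,d\rho,\\
U_\theta(iw)&=2m\int_0^\infty\operatorname{arsinh}\Big(\frac w{W\rho}\Big)\theta(\rho)\,d\rho
\le\tau_\theta w.
\end{aligned}
\end{equation}
Let $\theta_0(\rho)=\gamma\rho^{-\gamma-1}$. Then
$\sN_{\theta_0}((w,\infty))=c_\beta m(W/w)^\gamma$, and \eqref{eq:clock} says exactly
that $\sN_{\theta_0}=\sN$. The restriction of $\theta_0$ to $[\rho_0,\infty)$ gives a
measure of mass $m\rho_0^{-\gamma}$, with $\tau_\theta=2\rho_0^{-1-\gamma}$. At
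$\rho_0=1$ these values are $m$ and $2$. The next two propositions perturb this
critical density in opposite directions.

\begin{proposition}\label{prop:growth}
For each $\tau>2$ there is $C_\tau$ such that, w.h.p.,
\[
|p(\zeta)|\le C_\tau e^{\tau|\zeta|}\|p\|_*\qquad
\text{for all }p\in\cP,\ \zeta\in\mathbb C.
\]
\end{proposition}

\begin{proof}
We work on the events of Lemmas \ref{lem:local} and \ref{lem:blocks}, with
$c_2<c_1$, and interpolate $p$ at suitably chosen atoms of $\hat\nu$.

\emph{The density.} Let $\alpha=c_2/2$. For small $\varepsilon>0$ put
\[
\theta(\rho)=(1-\varepsilon^2)\theta_0(\rho)
\mathbf 1_{[1-\varepsilon,\varepsilon^{-\beta}]}(\rho)
+\varepsilon\rho^\alpha\mathbf 1_{(0,1/2)}(\rho).
\]
Fix $\varepsilon$ so that $\theta\le(1-\varepsilon^2)\theta_0$, $\int\theta>1$ and
$\tau_\theta<\tau$. Then $\sN_\theta\le(1-\varepsilon^2)\sN$. The measure
$\sN_\theta$ is supported in $[0,C_0m]$ for some $C_0$, and has bounded density by
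\eqref{eq:density}. The second term of $\theta$ and \eqref{eq:potential} give
\begin{equation}\label{eq:gain}
U_\theta(w)\ge cm(w/m)^{1+\alpha}\ge c\sqrt\eta\,w,\qquad1\le w\le2C_0m.
\end{equation}

\emph{The nodes.} Cover $(3,C_0m]$ by unit intervals up to $1/\eta$, and by the
blocks of Lemma \ref{lem:blocks} beyond. In each piece $I=(t,t']$ we select
$\lfloor\sN_\theta([0,t'])\rfloor-\lfloor\sN_\theta([0,t])\rfloor$ nodes. In a block,
this number is at most $\min\{(1-\varepsilon^2)\sN(I)+1,C\eta t\}$, so Lemma
\ref{lem:blocks} supplies them.

In a unit interval the number $l$ of nodes is bounded. Divide the interval into
$2l+1$ equal parts. By Lemma \ref{lem:local}(a), each part has $\hat\nu$-mass at
least $ct^{-3}$. In each even-numbered part, select a point $\xi$ with
$p(\xi)^2\le Ct^3\|p\|_*^2$.

Let $\Xi$ be the set of all these nodes. For large $n$ it has more than $m$
elements, and
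\begin{equation}\label{eq:count}
\big|\#(\Xi\cap[0,t])-\sN_\theta([0,t])\big|\le C(1+\eta t),\qquad t>0.
\end{equation}
Select in the same way $\ell$ further nodes in $(1,2]$, where $\ell$ is a constant
chosen below, and call the enlarged set $\Xi'$. Nodes beyond $1/\eta$ satisfy
$n\le\xi^{1/c_2}$. Hence, for distinct $\xi,\xi'\in\Xi'$,
\begin{equation}\label{eq:nodes}
|p(\xi)|\le C\xi^{C_1}\|p\|_*,\qquad|1-\xi^2/\xi'^2|\ge c\,\xi^{-C_1},
\end{equation}
where the exponent $C_1\ge1$ does not depend on $\ell$.

\emph{Interpolation.} Fix $\xi\in\Xi'$. Apply Lemma \ref{lem:disc} to $\Xi$ and
$\sN_\theta$, with $w=\xi$, $D=C(1+\eta\xi)$ and $\iota=c\,\xi^{-C_1}$. By
\eqref{eq:nodes}, the truncation affects only the term $\xi'=\xi$, which is negative
if present. Using \eqref{eq:gain} and $\eta\ln n=o(\sqrt\eta)$, we get
\[
\sum_{\xi'\in\Xi\setminus\{\xi\}}\ln|1-\xi^2/\xi'^2|
\ge c\sqrt\eta\,\xi-C(1+\eta\xi)\ln(1/\iota)\ge-C_2\ln\xi-C,
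\]
where $C_2$ does not depend on $\ell$. The nodes in $(1,2]$ contribute a further
factor of at least $c\,\xi^{2\ell}$. Thus
\[
\prod_{\xi'\in\Xi'\setminus\{\xi\}}|1-\xi^2/\xi'^2|\ge c\,\xi^{2\ell-C_2}.
\]
Since $p$ has degree at most $m$ in $\zeta^2$, Lagrange's formula gives
\[
|p(\zeta)|=\Big|\sum_{\xi\in\Xi'}p(\xi)\prod_{\xi'\ne\xi}
\frac{1-\zeta^2/\xi'^2}{1-\xi^2/\xi'^2}\Big|
\le C\|p\|_*\prod_{\xi\in\Xi'}\Big(1+\frac{|\zeta|^2}{\xi^2}\Big)
\sum_{\xi\in\Xi'}\xi^{C_1+C_2-2\ell}.
\]
There are $O(t)$ nodes below $t$, so the sum is bounded if $2\ell\ge C_1+C_2+2$.
Integration by parts and \eqref{eq:count} bound the logarithm of the product by
\[
U_\theta(i|\zeta|)+C\int_1^\infty\frac{(1+\eta t)|\zeta|^2}{t(t^2+|\zeta|^2)}dt
\le(\tau_\theta+C\eta)|\zeta|+C\ln(2+|\zeta|).
\]
As $\tau_\theta<\tau$ and $\eta\to0$, the claim follows.
\end{proof}

In particular, by Cauchy's estimates and evenness, w.h.p.
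\begin{equation}\label{eq:origin}
|p(w)-p(0)|\le Cw^2\|p\|_*,\qquad0\le w\le1,\ p\in\cP.
\end{equation}

Now consider a sequence of samples for which $\cG$ and the conclusions of Lemma
\ref{lem:local} hold. Say that $p_n\in\cP$ converges \emph{strongly} to $\psi$ if
$p_n\to\psi$ locally uniformly in $\mathbb C$ and
$\|p_n\|_*\to\|\psi\|_\nu<\infty$. By Lemma \ref{lem:local}(a), the second condition
may be replaced by
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_n\int_{(R,\infty)}p_n^2\,d\hat\nu=0.
\end{equation}

\begin{proposition}\label{prop:approx}
Along such a sequence, every $\psi\in\Psi$ is the strong limit of polynomials
$r_n\in\cP$ with $r_n(0)=1$.
\end{proposition}

\begin{proof}
Fix $\tau\in(0,2)$, and define $\rho_0>1$ by $\tau=2\rho_0^{-1-\gamma}$. Let
$\theta=\theta_0\mathbf 1_{[\rho_0,\infty)}$ and $\bar w=\rho_0W$. The measure
$\sN_\theta$ has bounded density and coincides with $\sN$ on $[\bar w,\infty)$. By
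\eqref{eq:potential}, $U_\theta=0$ on $[0,\bar w]$.

Let $\omega_n(w)=\prod_\xi(1-w^2/\xi^2)$, where $\xi$ runs over two groups of nodes.
The inner nodes are the points $\xi_i\le\bar w$ with
$\sN_\theta([0,\xi_i])=i-\frac12$. The outer nodes are all $w_j>\bar w$, together
with $d_n$ copies of $\bar w$, where
\[
d_n=1+\Big\lceil2\sup_{t\ge\bar w}\big|\#\{j:w_j>t\}-\sN((t,\infty))\big|\Big\rceil.
\]
By \eqref{eq:eigen} and monotonicity in $t$, we have $d_n=o(m)$. There are thus
$m\rho_0^{-\gamma}+o(m)$ nodes, and $\omega_n\in\cP$ for large $n$.

For $t\ge\bar w$, at least $\sN_\theta([\bar w,t])$ outer nodes lie in $[\bar w,t]$.
If $w<\bar w$, the function $t\mapsto\ln(1-w^2/t^2)$ increases to zero on
$[\bar w,\infty)$. So its sum over the outer nodes is at most its integral over
$[\bar w,\infty)$ against $\sN_\theta$. Apply Lemma \ref{lem:disc} to the inner nodes
and $\sN_\theta|_{[0,\bar w]}$, with $D=1$ and $\iota=1/(2w)$. Together these give
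\[
\ln|\omega_n(w)|\le U_\theta(w)+C\ln(2w)=C\ln(2w),\qquad1\le w<\bar w.
\]
Also, $\omega_n(w_j)=0$ if $w_j\ge\bar w$. Hence $|\omega_n(w_j)|\le(2w_j)^C$ whenever
$w_j\ge1$.

By \eqref{eq:density}, $\xi_i\to\zeta_i:=(i-\frac12)\pi/\tau$ for each $i$, and
$\xi_i\ge ci$. The outer nodes satisfy $\sum\xi^{-2}=O(1/m)$. Therefore
$\omega_n(w)\to\cos\tau w$ locally uniformly. For a finite set $\mathcal J$ of
indices, it follows that
\begin{equation}\label{eq:basic}
\frac{\omega_n(w)}{\prod_{i\in\mathcal J}(1-w^2/\xi_i^2)}\longrightarrow
\frac{\cos\tau w}{\prod_{i\in\mathcal J}(1-w^2/\zeta_i^2)}
\end{equation}
locally uniformly. If $\#\mathcal J$ exceeds a constant depending on $\tau$, Lemma
\ref{lem:local}(c) gives \eqref{eq:tight}, so the convergence is strong.

Strong limits form a vector space, by \eqref{eq:tight}. By a diagonal argument, this
space is closed under convergence that is both locally uniform and in
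$\|\cdot\|_\nu$. Lemma \ref{lem:dense} now shows that it contains $\Psi$. Finally,
divide the approximating polynomials by their values at $0$, which tend to $1$.
\end{proof}

\subsection{From the sample norm to the population norm}\label{s:transfer}

\begin{lemma}\label{lem:transfer}
Uniformly over $f\in\cK_m$,
\[
\|f\|=(1+\oP(1))\|f\|_n,\qquad
\|f-f^*\|^2=(1+\oP(1))\|f-f^*\|_n^2+\oP(Z).
\]
\end{lemma}

\begin{proof}
Let $Q=\mathbf 1_{[0,\Lambda]}(T_X)$. For $g\in\cH$ we have
$\Lambda\|g\|_\cH^2\le\|g\|_n^2+\Lambda\|Qg\|_\cH^2$. So on $\cG$,
\eqref{eq:operator} gives
\begin{equation}\label{eq:norms}
\big|\|g\|^2-\|g\|_n^2\big|\le Cn^{-c}\big(\|g\|_n^2+\Lambda\|Qg\|_\cH^2\big).
\end{equation}
Let $f=\hat f_r$. By \eqref{eq:origin} and Lemma \ref{lem:local}(c),
\[
\Lambda\|Qf\|_\cH^2=Z\int_{(0,1]}(1-r)^2w^{-2}d\hat\nu
\le CZ\min\{\|1-r\|_*^2,\|r\|_*^2\}.
\]
Since $Z\|1-r\|_*^2\le\|f\|_n^2$, the first claim follows. Next,
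\eqref{eq:insample} gives
\begin{equation}\label{eq:coercive}
\|r\|_*^2\le2\hat\cR(r)+2\hat\nu_2([1,\infty))\le2\hat\cR(r)+C,
\end{equation}
so $\Lambda\|Qf\|_\cH^2\le C(\|f-f^*\|_n^2+Z)$. Put $z=\Lambda/\ln n$. By Assumption
\ref{a:src} and Lemma \ref{lem:leak},
\[
\Lambda\|Qf^*_{>z}\|_\cH^2\le2\Lambda\|f^*_{>z}-f^*_{>2\Lambda}\|_\cH^2
+2\Lambda\|Qf^*_{>2\Lambda}\|_\cH^2=\OP(Z\ln n).
\]
Apply \eqref{eq:norms} to $g=f-f^*_{>z}$. The omitted function $f^*_{\le z}$ has
$\E\|f^*_{\le z}\|_n^2=\|f^*_{\le z}\|^2=o(Z)$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{s:end}

Every subsequence has a further subsequence along which, almost surely for all large
$n$, the event $\cG$ and the conclusions of Lemma \ref{lem:local} hold, as does that
of Proposition \ref{prop:growth} for each fixed $\tau=2+1/l$. It suffices to prove
convergence of the in-sample errors along such a sequence of samples.

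For $r\in\cP$ with $r(0)=1$, put
\[
\hat\cL(r)=\int(r^2-\mathbf 1_{[0,1)})\,d\hat\nu+b-v,\qquad
\hat{\mathcal M}(r)=\hat\cL(r)+2v_n\int_0^{\sqrt{\ln n}}(1-r)\,d\nu_2.
\]
Up to additive constants and the factor $Z$, these are the training loss and the
criterion \eqref{eq:pen}. Let $(\hat{\mathcal F},\mathcal F)$ be any of the pairs
\[
(\hat\cL,\cL_b),\qquad(\hat{\mathcal M},\cR_b),\qquad(\hat\cR,\cR_b).
\]
We claim that
\begin{gather}
\hat{\mathcal F}(r)\ge\tfrac12\|r\|_*^2-C,\label{eq:claim1}\\
\hat{\mathcal F}(r_n)-\|r_n\|_*^2\longrightarrow\mathcal F(\psi)-\|\psi\|_\nu^2,
\label{eq:claim2}
\end{gather}
the latter whenever $r_n\to\psi\in\Psi$ locally uniformly and $\|r_n\|_*$ is bounded.
Note that $(1-r_n)/w^2$ then converges locally uniformly as well.

For $\hat\cL$, \eqref{eq:claim1} follows from $r^2-1\ge2(r-1)$ and
\eqref{eq:origin}. The limit \eqref{eq:claim2} concerns only $[0,1)$, and follows from
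Lemma \ref{lem:local}(a),(b).

For $\hat{\mathcal M}$, note that $\cR_b=\cL_b+2v\int(1-\psi)d\nu_2$. On
$[1,\sqrt{\ln n}]$, Proposition \ref{prop:growth} bounds $|r|$ and $|r'|$ by
$Ce^{3\sqrt{\ln n}}\|r\|_*$. Integration by parts and Lemma \ref{lem:local}(a) then
give $v_n\int_1^{\sqrt{\ln n}}r^2d\nu_2\le2\|r\|_*^2$. By the Cauchy--Schwarz
inequality, the part of the penalty beyond $R\ge1$ is at most
$C(1+\|r\|_*)R^{-\gamma/2}$ in absolute value. The part on $[0,R]$ converges, and the
part on $[0,1]$ is $O(\|r\|_*)$. Both claims follow.

For $\hat\cR$, \eqref{eq:claim1} is \eqref{eq:coercive}. On the terms with $w_j\le R$,
use the identity
\[
(r\tilde y-\tilde\epsilon)^2=r\tilde f^2+(1-r)\tilde\epsilon^2-r(1-r)\tilde y^2.
\]
By Lemma \ref{lem:local}(a),(b), their contribution tends to
$b\int_0^R\psi^2d\nu_1+v\int_0^R(1-\psi)^2d\nu_2$. The contribution of the other terms
differs from $\int_{(R,\infty)}r_n^2d\hat\nu$ by at most
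\[
\hat\nu_2((R,\infty))+2\|r_n\|_*\hat\nu_2((R,\infty))^{1/2}\le CR^{-\gamma/2}+o(1).
\]
Letting $R\to\infty$ proves \eqref{eq:claim2}.

By \eqref{eq:claim1} and Proposition \ref{prop:growth}, the quadratic functional
$\hat{\mathcal F}$ has a unique minimizer $r_n$. Proposition \ref{prop:approx} and
\eqref{eq:claim2} give $\limsup\hat{\mathcal F}(r_n)\le\inf_\Psi\mathcal F$. Hence
$\|r_n\|_*$ is bounded. By Proposition \ref{prop:growth} and Montel's theorem, every
subsequence of $(r_n)$ has a locally uniform limit point $\psi$ of type at most $2$.
Along the converging subsequence, $\|\psi\|_\nu\le\liminf\|r_n\|_*$ by Lemma
\ref{lem:local}(a). So $\psi\in\Psi$, and \eqref{eq:claim2} yields
\[
\mathcal F(\psi)+\limsup\big(\|r_n\|_*^2-\|\psi\|_\nu^2\big)\le\inf_\Psi\mathcal F.
\]
Thus $\psi$ minimizes $\mathcal F$, and the convergence is strong. By strict convexity
the minimizer is unique, so the whole sequence converges. Now \eqref{eq:claim2} for
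$\hat\cR$ gives $\hat\cR(r_n)\to\cR_b(\psi)$.

Combining this with Lemma \ref{lem:transfer}, we obtain, in probability,
\[
\frac{\|\hat f_m^{\CG}-f^*\|^2}{Z}\to\cR_b\big(\arg\min_\Psi\cL_b\big),\qquad
\frac{\|\hat f_m^{\pen}-f^*\|^2}{Z},\ \inf_{f\in\cK_m}\frac{\|f-f^*\|^2}{Z}
\to\min_\Psi\cR_b.
\]
For $0<b<1$, the substitution $\psi\mapsto\psi(t^{1+\beta/2}\,\cdot)$ gives (i). For
$b=1$ we have $\cL_1=\cR_1$. Lemma \ref{lem:bessel} evaluates the limits for $b=1$ and
$b=0$, which gives (ii) and (iii). \qed

\section{Conclusion}

We have computed the generalization error of kernel conjugate gradients, and the
least error available to any gradient method, with their constants. Both follow from
one description of what $m$ steps can do: they produce any even entire filter of type
$2$ in the variable $\sqrt{z/\Lambda_m}$, and no other. CG selects the filter that
minimizes the training loss. A linear penalty selects the best one.

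For general designs we have not treated $m\ge n^{1/3}$, which would require a stronger
form of Lemma \ref{lem:ties}. The theorem also does not cover rounding errors, or
preconditioned, stochastic and coordinatewise methods, whose iterates leave $\cK_m$.

\appendix

\section{Auxiliary results}

\begin{lemma}\label{lem:disc}
Let $\mathsf M$ be a finite measure on $(0,\infty)$ with density at most $C'\ge2$, and
let $\Xi\subset[1/C',\infty)$ be finite. Let $w,D\ge1$ and $0<\iota\le1/(2w)$. Suppose
that $|\#(\Xi\cap[0,t])-\mathsf M([0,t])|\le D(1+t/w)$ for all $t$. Then
\[
\Big|\sum_{\xi\in\Xi}\ln\max\{|1-w^2/\xi^2|,\iota\}
-\int\ln|1-w^2/t^2|\,d\mathsf M(t)\Big|\le CD\ln(1/\iota),
\]
where $C$ depends only on $C'$.
\end{lemma}

\begin{proof}
Let $\phi(t)=\ln\max\{|1-w^2/t^2|,\iota\}$. Replacing the integrand by $\phi$ changes
the integral by at most $Cw\iota\le C$. After integration by parts, it remains to
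integrate the discrepancy against $|\phi'|$. On $(0,1/C')$, the discrepancy is at most
$C't$ and $|\phi'|\le C/t$. On $[1/C',2w]$, it is at most $3D$, and $\phi$ has total
variation $O(\ln(1/\iota))$. On $(2w,\infty)$, it is at most $2Dt/w$, and
$|\phi'|\le Cw^2/t^3$.
\end{proof}

\begin{lemma}\label{lem:dense}
Consider convergence that is both locally uniform in $\mathbb C$ and in
$\|\cdot\|_\nu$.
\begin{enumerate}
\item[(a)] An even entire $\psi$ of type at most $2$ with $\|\psi\|_\nu<\infty$ is a
limit of even Schwartz functions of type less than $2$ with the same value at $0$.
\item[(b)] For every integer $\ell>s$, an even Schwartz function $\psi$ of type less
than $\tau$ is a limit of linear combinations of the functions on the right of
\eqref{eq:basic} with $\#\mathcal J=\ell+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an even Schwartz function $\chi$ of type at most $1$ with $\chi(0)=1$. The
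function $\psi((1-\varepsilon)w)\chi(\varepsilon w)$ has type at most $2-\varepsilon$
and is square integrable against every polynomial weight. By the Paley--Wiener
theorem, it is a Schwartz function. It converges to $\psi$ as $\varepsilon\to0$,
because dilations are strongly continuous in $L^2$ with power weights.

(b) Let $q(w)=\prod_{i\le\ell}(1-w^2/\zeta_i^2)$. The Shannon series of $q\psi$ at the
points $\pm\zeta_i$ has the form $\sum_{i>\ell}c_i\cos(\tau w)/(1-w^2/\zeta_i^2)$. It
converges uniformly on horizontal strips, since the sampled values are summable.
Divide its partial sums by $q$. They converge to $\psi$ locally uniformly, by the
maximum principle, and uniformly on $\R$ with the weight $(1+w^2)^\ell$.
\end{proof}

\section{Omitted proofs}

\subsection{The two extreme regimes}

\begin{lemma}\label{lem:bessel}
Let $\alpha=s$ if $b=1$, and $\alpha=-1/\beta$ if $b=0$. The minimizer of $\cL_b$ on
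$\Psi$ is $\psi(w)=\Gamma(1+\alpha)w^{-\alpha}J_\alpha(2w)$, and
$\cR_b(\psi)=\Gamma(1+\alpha)^2$.
\end{lemma}

\begin{proof}
We use standard facts on Bessel functions \cite{Wat}. In both cases
$d\nu=2|\alpha|w^{2\alpha-1}dw$ and $\psi\in\Psi$. We must show that
$\int\psi q\,d\nu=0$ for every difference $q$ of two elements of $\Psi$. By Lemma
\ref{lem:dense}(a), we may take $q=w^2q_1$, where $q_1$ is an even Schwartz function
of type less than $2$. The integral is then a multiple of
\[
2\int_0^\infty q_1(w)w^{\alpha+1}J_\alpha(2w)\,dw
=\int_{\R+i0}q_1(w)w^{\alpha+1}H^{(1)}_\alpha(2w)\,dw.
\]
The last integral vanishes on closing the contour in the upper half-plane. The origin
contributes nothing, because $\alpha>-1$.

For $b=1$, the value follows from $\int_0^\infty J_s(u)^2du/u=1/(2s)$. For $b=0$, the
choice $q=1-\psi$ gives $\cR_0(\psi)=\int(1-\psi)d\nu_2$. Integration by parts turns
this into
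\[
2\Gamma(1+\alpha)\int_0^\infty w^\alpha J_{\alpha+1}(2w)\,dw=\Gamma(1+\alpha)^2.
\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:stop}}

Here $|\cdot|_2$ denotes the norm of $L^2(\nu_1+\nu_2)$.

\emph{The curves.} For $\psi\in\Psi_\tau$ we have
$\cL(\psi)=\cL(\psi_\tau)+|\psi-\psi_\tau|_2^2$. Hence $\cL(\psi_\tau)$ is
nonincreasing in $\tau$, and the two integrals in $\cL(\psi_\tau)$ are locally bounded.
The dilation $\psi\mapsto\psi(u\,\cdot)$ maps $\Psi_\tau$ to $\Psi_{u\tau}$ and
multiplies these integrals by $u^{-2s}$ and $u^\gamma$. So $\cL(\psi_\tau)$ is
continuous. Consequently $\psi_\tau$ is continuous for $|\cdot|_2$, and $\Phi^{\CG}$ is
continuous.

Apply Theorem \ref{thm:main} with $m/m_*$ tending slowly to $0$ or to $\infty$.
Comparing (i) with (ii) and (iii) shows that $\Phi^{\opt}(\tau)\to\infty$ as
$\tau\to0$, and $\Phi^{\CG}(\tau)\to\infty$ as $\tau\to\infty$. Thus $\Phi^{\CG}$
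attains its minimum.

We have $\cR-\cL=2\int(1-\psi)d\nu_2$. If $\psi_\tau$ also minimized $\cR$, then
$\int q\,d\nu_2$ would vanish for all differences $q$ of elements of $\Psi_\tau$. This
fails for $q=w^2\chi^2$, where $\chi\ne0$ is an even Schwartz function of type at most
$\tau/2$. Hence $\Phi^{\CG}>\Phi^{\opt}$.

Completing the square gives $\cR(\psi)=\Phi^\infty+|\psi-\psi^\infty|_2^2$, where
$\psi^\infty=(1+s\beta w^{2s+\gamma})^{-1}$. Approximate $\psi^\infty$ by smooth, even,
compactly supported functions equal to $1$ near $0$. Approximate these in the Schwartz
topology by even functions of exponential type with value $1$ at $0$. This shows that
$\Phi^{\opt}(\tau)\downarrow\Phi^\infty$, and so $\min\Phi^{\CG}>\Phi^\infty$.

\emph{Uniformity in $m$.} The vectors $S\hat f^{\CG}_m$ are orthogonal projections of
$y$ onto increasing subspaces. Hence $\|\hat f_m^{\CG}-\hat f_{m'}^{\CG}\|_n$ increases
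with the interval $[m,m']$. By Lemma \ref{lem:transfer} for $\bar m$, the same holds in
$L^2$ for all $m,m'\le\bar m$, up to a uniform factor $1+\oP(1)$.

Let $m=\lfloor tm_*\rfloor$ and $m'=\lfloor t'm_*\rfloor$, with corresponding types
$\tau,\tau'$. The strong convergence in Section \ref{s:end} gives
$\|\hat f_m^{\CG}-\hat f_{m'}^{\CG}\|_n^2/\cE_n\to|\psi_\tau-\psi_{\tau'}|_2^2$ in
probability. A finite grid therefore makes the first formula in (i) uniform over
$m_*/R\le m\le Rm_*$. For smaller $m$, the error is at least the squared distance from
$f^*$ to $\cK_{\lfloor m_*/R\rfloor}$. For larger $m\le\bar m$,
\[
\|\hat f_m^{\CG}-f^*\|\ge(1-\oP(1))
\|\hat f^{\CG}_{\lfloor Rm_*\rfloor}-\hat f^{\CG}_{\lfloor m_*\rfloor}\|
-\|\hat f^{\CG}_{\lfloor m_*\rfloor}-f^*\|.
\]
For large $R$, both ranges w.h.p.\ have errors above $2\cE_n\min\Phi^{\CG}$. \qed

\subsection{Proof of Example \ref{ex:bm}}

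Here $d\nu_1=dw$ and $d\nu_2=w^{-2}dw$. By the Paley--Wiener theorem, the elements of
$\Psi_\tau$ are
\[
\psi(w)=-\int_0^\tau G'(u)\cos(uw)\,du=1-w\int_0^\tau G(u)\sin(uw)\,du,
\]
where $G'\in L^2$, $G(0)=1$ and $G(\tau)=0$. Plancherel's identity and the Dirichlet
integral give
\[
\cR=\frac\pi2\int_0^\tau(G'^2+G^2),\qquad\cL=\cR-\pi\int_0^\tau G.
\]
The minimizers are $G=\sinh(\tau-u)/\sinh\tau$ and $G=1-\sinh u/\sinh\tau$,
respectively. Substitution gives the two curves. The derivative of $\Phi^{\CG}$ is
$\frac\pi2(\tanh^2(\tau/2)-\sinh^{-2}\tau)$, which vanishes only at $\cosh\tau=2$.
There $\coth\tau=2\tanh(\tau/2)$, so the minimum is $\frac\pi2\ln(2+\sqrt3)$, while
$\Phi^\infty=\pi/2$. The ridge filter $(1+w^2)^{-1}$ equals $\psi^\infty$. For gradient
flow, $\min_{u>0}\cR(e^{-uw^2})=(2\pi(\sqrt2-1))^{1/2}$. \qed

\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural
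networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BeK} B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of
conjugate gradients. \emph{SIAM J. Numer. Anal.} 39, 2001.
\bibitem{BM} A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels.
\emph{NeurIPS}, 2019.
\bibitem{BK} G. Blanchard and N. Kr\"amer. Convergence rates of kernel conjugate
gradient for random design regression. arXiv:1607.02387, 2016.
\bibitem{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized
least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{CLOS} N. Christoffersen, K. Luh, S. O'Rourke and C. Shearer. Gaps between
singular values of sample covariance matrices. arXiv:2502.15002, 2025.
\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein. Generalized eigenvalue-counting
estimates for the Anderson model. \emph{J. Stat. Phys.} 135, 2009.
\bibitem{Han} M. Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}.
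Longman, 1995.
\bibitem{HR} L. Hucker and M. Rei\ss. Early stopping for conjugate gradients in
statistical inverse problems. arXiv:2406.15001, 2024.
\bibitem{HRS} L. Hucker, M. Rei\ss{} and T. Stark. Comparing regularisation paths of
(conjugate) gradient estimators in ridge regression. arXiv:2503.05542, 2025.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence
and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{KR} A. B. J. Kuijlaars and E. A. Rakhmanov. Zero distributions for discrete
orthogonal polynomials. \emph{J. Comput. Appl. Math.} 99, 1998.
\bibitem{LGSL} Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for
analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.
\bibitem{LC} J. Lin and V. Cevher. Kernel conjugate gradient methods with random
projections. \emph{Appl. Comput. Harmon. Anal.} 55, 2021.
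\bibitem{LGH} T. Lu, G. J. Goodhill and H. Hu. Optimal spectral shrinkage via Krylov
approximation. arXiv:2611.02122, 2026.
\bibitem{Lub} D. S. Lubinsky. Universality limits in the bulk for arbitrary measures on
compact sets. \emph{J. Anal. Math.} 106, 2008.
\bibitem{Mal} C. L. Mallows. Some comments on $C_p$. \emph{Technometrics} 15, 1973.
\bibitem{Min} N. Minami. Local fluctuation of the spectrum of a multidimensional
Anderson tight binding model. \emph{Comm. Math. Phys.} 177, 1996.
\bibitem{NTV} H. Nguyen, T. Tao and V. Vu. Random matrices: tail bounds for gaps between
eigenvalues. arXiv:1504.00396, 2015.
\bibitem{PR} N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods
in Hilbert spaces. \emph{NeurIPS}, 2019.
\bibitem{Rak} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the
extremal polynomials of a discrete variable. \emph{Sb. Math.} 187, 1996.
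\bibitem{RT} R. Rosipal and L. J. Trejo. Kernel partial least squares regression in
reproducing kernel Hilbert space. \emph{J. Mach. Learn. Res.} 2, 2001.
\bibitem{VPY} M. Velikanov, M. Panov and D. Yarotsky. Generalization error of spectral
algorithms. \emph{ICLR}, 2024.
\bibitem{VY} M. Velikanov and D. Yarotsky. Tight convergence rate bounds for
optimization under power law spectral conditions. arXiv:2202.00992, 2022.
\bibitem{Wat} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed.
Cambridge University Press, 1944.
\bibitem{YRC} Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient
descent learning. \emph{Constr. Approx.} 26, 2007.
\end{thebibliography}

\end{document}
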